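# Paraconvexity Characterizes the Polynomial Complexity of Near-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods approach stationary points of paraconvex functions at a polynomial rate. We prove a converse. Consider any class of Lipschitz functions that is closed under nonexpansive affine changes of variables, magnification, addition of convex functions, and either expectations or suprema. Near-stationary points can be found on this class with polynomially many oracle calls if and only if every member is paraconvex. Necessity holds even for randomized algorithms that see exact subdifferentials and may depend polynomially on the dimension. We also determine the complexity exponent of every such class with a nonconvex member. If $p$ is its paraconvexity exponent, the complexity exponent is $\frac p{p-1}+2$ for exact oracles and $\frac p{p-1}+\frac q{q-1}$ for stochastic subgradients with bounded $q$-th moment. The proof extracts an exact concave parabola from an arbitrary nonconvex member, and builds a binary counter from its magnified copies.

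## 1 Introduction

Many learning problems take the form

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)]+\varphi(x),\tag{SO}$$

with a nonsmooth nonconvex loss $f$ and a convex term $\varphi$. The usual goal is a *near-stationary* point, that is, a point close to one that has a small subgradient. Davis and Drusvyatskiy [7] proved that the stochastic subgradient method reaches this goal in $O(\varepsilon^{-4})$ steps when $F$ is weakly convex. For general Lipschitz functions, Kornowski and Shamir [14] proved that the cost is exponential in the dimension.

The recent paper [1] extends the positive result to *paraconvex* functions. These satisfy, for some $\rho>0$ and $p\in(1,2]$,

$$F(tx+(1-t)y)\le tF(x)+(1-t)F(y)+\frac\rho p\,t(1-t)\|x-y\|^p\tag{1.1}$$

for all $x,y$ and $t\in[0,1]$. One may ask whether some other structural assumption, or some other algorithm, could take the polynomial theory further.

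The question needs a notion of function class, since a class consisting of one function is always easy. We consider *stable* classes, which are closed under normalized versions of the operations used to build (SO). Weakly convex functions, paraconvex functions and sums of Hölder smooth and convex functions give stable classes. So does any single Lipschitz loss, once it is closed under these operations.

**Contributions and organization of the paper.** Our main result, Theorem 6.1, is the following.

> A stable class admits an algorithm with oracle complexity polynomial in $n$ and $1/\varepsilon$ if and only if all its members are paraconvex. In that case the stochastic subgradient method is polynomial, with no dependence on $n$.

Theorem 6.2 gives the exact complexity exponent of every stable class with a nonconvex member. For exact oracles and for bounded second moments, the subgradient method attains it. Hence no additional structure that survives these operations can improve the exponent of that method, unless it improves $p$ or forces convexity.

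Section 2 gives the definitions and Section 3 the upper bound. Section 4 shows that a stable class contains an exact concave parabola at every scale at which it fails to be convex. Section 5 turns these parabolas into hard instances, whose nonconvex part is known to the algorithm and involves very few variables. Section 6 proves the main theorems and gives examples.

**Related works.** Paraconvexity goes back to Rolewicz [18]. Subgradient methods for it are analyzed in [17] under an error bound and in [1] without one. Kong and Lewis [12] bound the cost of Goldstein stationarity from above through another nonconvexity modulus. Heavy-tailed Hölder smooth problems are treated in [9].

The closest lower bounds concern particular large classes. Kornowski and Shamir [14] treat Lipschitz functions. Tian and So [20] show that the weak convexity modulus must be controlled. Li and Pan [15] prove the sharp bound $\Omega(\varepsilon^{-4})$ for weakly convex functions with exact oracles. Kornowski [13] proves the sharp Goldstein bound for zero-respecting algorithms, matching [6]. In those works the nonconvex part of the hard function is designed for the proof. Here it must be made from an arbitrary function handed to us by the class. Also, their chains use at least one dimension per query, so they cannot exclude a polynomial dependence on $n$. The exception is [14], whose construction relies on sharp concave kinks. We know of no earlier characterization of the tractable classes.

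Several tools are borrowed. Section 3 follows the Moreau envelope argument of [7, 1], with a truncation of the kind used in [22]. In Section 5, the tilted maximum of affine functions and its radial modification come from [16, 21, 8], the argument with random hidden directions from [21, 4], and the Bernoulli oracle from [2, 22]. The recursion is inspired by the Klee–Minty cube [11] and by lower bounds for continuous local search [10].

## 2 Preliminaries

Norms are Euclidean unless stated otherwise, and all objectives are globally Lipschitz. We write $\partial F$ for the Clarke subdifferential, the convex hull of limits of nearby gradients. We use the standard inclusions for subdifferentials of sums, affine compositions, finite maxima and integrals [5, Chapter 2]. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Paraconvex functions

**Definition 2.1.** A function is *$(\rho,p)$-paraconvex* if it satisfies (1.1), and *paraconvex* if this holds for some $\rho>0$ and $p\in(1,2]$. Its *exponent* $p(F)$ is the supremum of the admissible $p\in(1,2]$. If there is none, $p(F)=1$.

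We measure nonconvexity by the midpoint defect

$$\Delta_F(x,h)=F(x)-\tfrac12\big(F(x+h)+F(x-h)\big).$$

The next lemma is classical; see [3, 19].

**Lemma 2.2.** *Let $F$ be Lipschitz and $p\in(1,2]$.*

*(i) If $F$ is $(\rho,p)$-paraconvex, then $\Delta_F(x,h)\le\rho\|h\|^p$, and*

$$F(y)\ge F(x)+\langle v,y-x\rangle-\frac\rho p\|y-x\|^p\qquad\text{for all }x,y\text{ and }v\in\partial F(x).\tag{2.1}$$

*(ii) If $\Delta_F(x,h)\le a\|h\|^p$ for all $x,h$, then $F$ is $(\rho,p)$-paraconvex with $\rho=2pa/(2^{p-1}-1)$.*

*Proof.* (i) The first claim is (1.1) with $t=1/2$. Letting $t\to1$ gives (2.1) at points of differentiability. The inequality passes to limits and convex combinations of gradients.

(ii) For a unit vector $e$, put $\delta(s)=(F(x+se)-F(x))/s$. The hypothesis gives $\delta(s/2)\le\delta(s)+a(s/2)^{p-1}$. Summing over dyadic scales at a point of differentiability gives (2.1) with $a/(2^{p-1}-1)$ in place of $\rho/p$. This extends to all subgradients as before. Apply it at $tx+(1-t)y$ toward both endpoints, and use $t(1-t)^p+(1-t)t^p\le2t(1-t)$. ∎

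### 2.2 Stable classes and complexity measure

**Definition 2.3.** A nonempty class $\mathcal C$ of Lipschitz functions, defined on Euclidean spaces of arbitrary dimensions, is *stable* if the following hold for all $F\in\mathcal C$.

- **(S1)** $F\circ A\in\mathcal C$ for every 1-Lipschitz affine map $A$ into the domain of $F$.
- **(S2)** $\lambda F(\cdot/\lambda)\in\mathcal C$ for every $\lambda\ge1$.
- **(S3)** $F+\varphi\in\mathcal C$ for every Lipschitz convex function $\varphi$.

In addition, $\mathcal C$ must satisfy *at least one* of the following, for all families $(F_\xi)$ of members with a common domain and a common Lipschitz constant.

- **(E)** $\mathbb E_\xi F_\xi\in\mathcal C$ whenever the family is measurable and $F_\xi(0)$ is integrable.
- **(M)** $\sup_\xi F_\xi\in\mathcal C$ whenever it is finite.

We write $\mathcal C_1$ for the 1-Lipschitz members, and $p(\mathcal C)=\inf_{F\in\mathcal C}p(F)$.

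Operation (S2) magnifies the graph of $F$. It keeps the Lipschitz constant and does not increase the constant in (1.1). For fixed $\rho$ and $p$, the Lipschitz $(\rho,p)$-paraconvex functions satisfy all five properties. Every stable class contains the zero function, by (S1) and (S3).

**Definition 2.4.** A point $y$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial F(y))\le\varepsilon$. A point is *$\varepsilon$-near-stationary* if it lies within distance $\varepsilon$ of such a point.

This is the property that the envelope measures of [7, 1] certify, up to constants.

An *instance* is a function $F\in\mathcal C_1$ with $F(0)-\inf F\le1$. The whole objective is a black box, as in [1, Section 3]. The *exact oracle* returns $F(x)$ and the entire set $\partial F(x)$. A *stochastic oracle of order $q\in(1,2]$* satisfies the following.

**Assumption 2.5.** Each call draws an independent sample $\xi$ and returns $g(x,\xi)$, where $g$ is measurable, $\mathbb E\,g(x,\xi)\in\partial F(x)$, and $\mathbb E\|g(x,\xi)\|^q\le1$.

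Let $N(n,\varepsilon)$ be the least number of exact calls with which some randomized algorithm returns an $\varepsilon$-near-stationary point, with probability at least $2/3$, on every instance on $\mathbb R^n$. Define $N_q(n,\varepsilon)$ in the same way, over all instances and all oracles of order $q$. The algorithm may depend on $\mathcal C$, $n$ and $\varepsilon$. Clearly $N\le N_2$. The *complexity exponent* is

$$\mathsf e(\mathcal C)=\limsup_{\varepsilon\downarrow0}\frac{\log\sup_nN(n,\varepsilon)}{\log(1/\varepsilon)},$$

and $\mathsf e_q(\mathcal C)$ is defined with $N_q$ in place of $N$.

## 3 Stochastic subgradient method for paraconvex classes

Fix $\varepsilon\in(0,1]$ and $r\in(0,\varepsilon]$, and put

$$\theta=\frac1{100},\qquad V=(\theta\varepsilon)^{-\frac{2-q}{q-1}},\qquad\gamma=\frac{2\theta\varepsilon r}V .$$

Let $\Lambda=(\theta\varepsilon)^{-1/(q-1)}$ if $q<2$, and $\Lambda=\infty$ if $q=2$.

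> **Algorithm 1** (Stochastic subgradient method)
>
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,N-1$, obtain $g_t=g(x_t,\xi_t)$ and set $x_{t+1}=x_t-\gamma\hat g_t$, where $\hat g_t=g_t\mathbf 1\{\|g_t\|\le\Lambda\}$.
> 3. Return $x_{t^*}$, with $t^*$ uniform in $\{0,\dots,N-1\}$.

For $q=2$ there is no truncation.

**Lemma 3.1.** *Suppose that an instance $F$ satisfies*

$$F(y)\ge F(x)+\langle v,y-x\rangle-\theta\varepsilon\big(r+\|y-x\|^2/r\big)\qquad\text{for all }x,y\text{ and }v\in\partial F(x).\tag{3.1}$$

*If $N\ge400V/(\varepsilon^3r)$, the output of Algorithm 1 is $\varepsilon$-near-stationary with probability at least $2/3$.*

*Proof.* Let $M(x)=\min_y\{F(y)+\frac\varepsilon{2r}\|y-x\|^2\}$. Let $z$ be a minimizer at $x_t$, and put $s=\|z-x_t\|/r$. Since $\frac\varepsilon r(x_t-z)\in\partial F(z)$, the point $x_t$ is $\varepsilon$-near-stationary whenever $s\le1$.

Write $\mathbb E_t$ for expectation given the past. Assumption 2.5 gives $\|\mathbb E_t(\hat g_t-g_t)\|\le\theta\varepsilon$ and $\mathbb E_t\|\hat g_t\|^2\le V$. Also $F(z)-F(x_t)\le-\varepsilon rs^2/2$. By (3.1),

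$$\langle\mathbb E_t\hat g_t,z-x_t\rangle\le\varepsilon r\big(-\tfrac12s^2+\theta(1+s+s^2)\big)\le\varepsilon r\big(3\theta-\tfrac12\mathbf 1\{s>1\}\big).$$

Using $z$ as a candidate in $M(x_{t+1})$, we obtain

$$\mathbb E_tM(x_{t+1})\le M(x_t)+\frac{\varepsilon\gamma}r\langle\mathbb E_t\hat g_t,z-x_t\rangle+\frac{\varepsilon\gamma^2V}{2r}\le M(x_t)+\gamma\varepsilon^2\big(4\theta-\tfrac12\mathbf 1\{s>1\}\big).$$

Sum over $t$ and use $M(0)-\inf M\le1$. The failure probability is at most $8\theta+2/(N\gamma\varepsilon^2)\le0.33$. ∎

**Theorem 3.2.** *If all members of $\mathcal C_1$ are $(\rho,p)$-paraconvex, Algorithm 1 succeeds with*

$$N=O\Big(\varepsilon^{-\frac p{p-1}-\frac q{q-1}}\Big),$$

*where the constant depends only on $\rho,p,q$.*

*Proof.* Take $r=\min\{\varepsilon,(p\theta\varepsilon/\rho)^{1/(p-1)}\}$. Since $s^p\le1+s^2$ for $s\ge0$, inequality (2.1) implies (3.1). Apply Lemma 3.1. ∎

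## 4 Nonconvexity in stable classes

Fix a stable class $\mathcal C$ and define its modulus

$$\omega(r)=\sup\{\Delta_F(x,h)/r:\ F\in\mathcal C_1,\ x\text{ arbitrary},\ \|h\|=r\}\in[0,1].$$

By (S2), $\omega$ is nondecreasing. A function that nearly attains $\omega(r)$ may be very irregular at smaller scales. The next two lemmas replace it by a parabola, losing only a constant factor.

**Lemma 4.1.** *Let $\omega=\omega(r)>0$ and $R\ge r$. There is a 2-Lipschitz function $\psi\in\mathcal C$ on $\mathbb R$ such that*

$$-2\omega|t|\le\psi(t)\le-\frac\omega{16R}t^2\qquad(|t|\le R).\tag{4.1}$$

*Proof.* By (S1) there is $\phi\in\mathcal C_1$ on $\mathbb R$ with $\Delta_\phi(0,r)>\omega r/2$. Let $l$ be the affine function that agrees with $\phi$ at $\pm r$, and put

$$J(t)=\frac\omega4\Big[(r+t)\log\Big(1+\frac tr\Big)+(r-t)\log\Big(1-\frac tr\Big)\Big].$$

Then $J(0)=0$ and $J(\pm r)=\frac12\omega r\log2<\omega r/2$. Hence $\phi-l+J$ attains its maximum over $[-r,r]$ at an interior point $s$.

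Let $\varrho=r-|s|$. Since $J''(t)=\frac\omega4\big(\frac1{r+t}+\frac1{r-t}\big)$, we have $J''\ge\omega/(8\varrho)$ on $(s-\varrho,s+\varrho)$. With $v=l'-J'(s)$, maximality gives

$$\psi_0(t):=\phi(s+t)-\phi(s)-vt\le-\frac\omega{16\varrho}t^2\qquad(|t|\le\varrho).$$

Taking both signs of $t$ shows that $|v|\le1$. Thus $\psi_0\in\mathcal C$ is 2-Lipschitz.

For $|t|\le\varrho$, monotonicity of the modulus gives $\Delta_{\psi_0}(0,t)=\Delta_\phi(s,t)\le\omega|t|$. Therefore

$$\psi_0(t)\ge-2\omega|t|-\psi_0(-t)\ge-2\omega|t|.$$

Apply (S2) with $\lambda=R/\varrho$. ∎

**Lemma 4.2.** *If $0<\alpha\le2^{-14}\omega(r)$, there is a 5-Lipschitz function $\kappa\in\mathcal C$ on $\mathbb R$ such that*

$$\kappa(t)=-\alpha t^2/r\qquad(|t|\le2r).$$

*Proof.* Take $\psi$ from Lemma 4.1 with $R=512r$, so that $2\alpha/r\le\omega/(16R)$.

**Case 1: (E) holds.** Let $\xi$ have the triangular density on $[-R/2,R/2]$, and put $f(t)=\mathbb E\,\psi(t+\xi)$. Then $f\in\mathcal C$ is twice continuously differentiable. For $|t|\le2r=R/256$, (4.1) gives

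$$f''(t)=\frac4{R^2}\Big[\psi\big(t+\tfrac R2\big)+\psi\big(t-\tfrac R2\big)-2\psi(t)\Big]\le\frac4{R^2}\Big[-\frac{\omega R}{32}+4\omega|t|\Big]\le-\frac\omega{16R}.$$

So $-\alpha t^2/r-f(t)$ is convex and 3-Lipschitz on $[-2r,2r]$. Extend it affinely to a convex function on $\mathbb R$, and add the extension to $f$.

**Case 2: (M) holds.** Put

$$\kappa(t)=\sup_{|a|\le2r}\Big\{\psi(t-a)-\frac\alpha r(2at-a^2)\Big\}.$$

This is a 3-Lipschitz member of $\mathcal C$. For $|t|\le2r$, we have $\psi(t-a)\le-\frac\alpha r(t-a)^2$. Every term is therefore at most $-\alpha t^2/r$, with equality at $a=t$. ∎

Suppose now that $\mathcal C$ has a nonconvex member. After rescaling it by (S1), we find $\omega(r_0)>0$ for some $r_0$. By Lemma 4.2, $\mathcal C_1$ contains a function $\kappa(\cdot/5)$ that is a strictly concave quadratic near $0$. Hence $\liminf_{r\downarrow0}\omega(r)/r>0$, and

$$\beta:=\liminf_{r\downarrow0}\frac{\log\omega(r)}{\log r}\in[0,1].\tag{4.2}$$

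The following is a uniform boundedness principle for stable classes.

**Proposition 4.3.** *Let $\mathcal C$ be stable, with a nonconvex member.*

*(i) For every $p\in(1,1+\beta)$ there is $\rho$ such that all members of $\mathcal C_1$ are $(\rho,p)$-paraconvex.*

*(ii) We have $p(\mathcal C)=1+\beta$, and some $F\in\mathcal C$ has $p(F)=p(\mathcal C)$.*

*Proof.* For $p<1+\beta$, we have $\omega(r)\le r^{p-1}$ for small $r$. Since $\omega\le1$, it follows that $\omega(r)\le ar^{p-1}$ for some $a$ and all $r$. Lemma 2.2 (ii) proves (i). Rescaling by (S1) then gives $p(F)\ge1+\beta$ for all $F\in\mathcal C$.

Choose $r_k\downarrow0$ with $\omega(r_k)=r_k^{\beta+o(1)}$. Put $\alpha_k=2^{-14}\omega(r_k)$, and let $\kappa_k$ be given by Lemma 4.2. By Lemma 2.2 (i), it suffices to find one member with defect at least $r_k^{1+\beta+o(1)}$ at radius $r_k$, along a subsequence.

**Case 1: (E) holds.** Set $w_1=1/2$ and $w_{k+1}=w_k\alpha_k/20$, choosing the subsequence recursively so that $r_k\le w_k^k$. Then $F=\sum_jw_j\kappa_j\in\mathcal C$, with the remaining probability placed on the zero function.

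Consider $\Delta_F(0,r_k)$. The terms $j<k$ are nonnegative. The term $j=k$ equals $w_k\alpha_kr_k$. The terms $j>k$ sum to at least $-10w_{k+1}r_k$. Thus

$$\Delta_F(0,r_k)\ge\tfrac12w_k\alpha_kr_k\ge\tfrac12\alpha_kr_k^{1+1/k}.$$

**Case 2: (M) holds.** Arrange that $r_k\le4^{-k}/40$, and put

$$F(t,s)=\sup_j\{\kappa_j(t)+2^{1-j}s-4^{-j}\}\in\mathcal C.$$

At $s=2^{-k}$, the $k$-th affine term exceeds every other by at least $4^{-k-1}\ge10r_k$. Also $|\kappa_j(t)|\le5r_k$ for all $j$ and $|t|\le r_k$. Hence $F(t,2^{-k})=\kappa_k(t)+4^{-k}$ on this interval, and the defect is $\alpha_kr_k$. ∎

## 5 Lower bounds for stable classes

We first build a hard function that is a convex function minus a fixed quadratic near a convex set $Q$. We then produce the quadratic inside $\mathcal C$ by means of Lemma 4.2.

### 5.1 A recursive hard function

Fix integers $m,K\ge1$, and put

$$T=2^m(K+2)-2,\qquad d=\lceil3200\log(20T^2)\rceil,\qquad D=16K^2d.$$

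The variable is $w=(x,z)$, with blocks $x_1,\dots,x_{2m}\in\mathbb R^d$ and $z_1,\dots,z_K\in\mathbb R^D$. Define

$$R_{2i-1}=R_{2i}=2^i,\qquad|z|=\sqrt K\max_k\|z_k\|,\qquad Q=\{w:\ |z|\le1,\ \|x_j\|\le R_j\text{ for all }j\}.$$

Note that $\|z\|\le|z|\le\sqrt K\|z\|$. Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$, with profile independent of $d$, equal to $1$ on the ball of radius $3/2$ and to $0$ outside the ball of radius $2$.

A *secret* is a unit vector $u$ attached to one block. Its coordinates are independent uniform signs, divided by the square root of the block dimension. Different secrets are independent, and many secrets share a block. Each secret has an open *safe set* $O$:

- For a secret attached to $x_j$, put $y(w)=\chi(x_j/R_j)\langle u,x_j/R_j\rangle\in[-2,2]$, and let $O=\{|y|<1/20\}$.
- For a secret attached to $z_k$, let $O=\{|z|>4\}\cup\{\sqrt K\,|\langle u,z_k\rangle|<1/(40K)\}$.

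For a secret in dimension $d'$, Hoeffding's inequality gives $\mathbb P(|\langle u,v\rangle|\ge s)\le2\exp(-d's^2/(2\|v\|^2))$. We use it with $\|v\|\le2$ in the first case and $\|v\|\le4$ in the second. For every fixed $w$, it yields

$$\mathbb P(w\notin O)\le2e^{-d/3200}\le\frac1{10T^2}.\tag{5.1}$$

Let $H(v)=\|v\|^2$ for $\|v\|\le2$, and $H(v)=4\|v\|-4$ otherwise. Let $B=C_0m$, where the absolute constant $C_0$ is fixed in the proof of Lemma 5.3. Define the convex functions

$$P_j(w)=(2|z|-4)_++B\sum_{i\le j}R_iH(x_i/R_i),\qquad0\le j\le2m.$$

**Definition 5.1.** Let $G$ be a function of $z,x_1,\dots,x_j$, built from secrets $u_1,\dots,u_\tau$ with safe sets $O_1,\dots,O_\tau$. We call $G$ a *$(j,U,\eta)$-chain* if the following hold for all values of the secrets.

- **(C1)** $0\le G\le U$ everywhere, and $G\ge\eta$ on $O_\tau$.
- **(C2)** For each $t\le\tau$, a Lipschitz function $G^{(t)}$ determined by $u_1,\dots,u_t$ agrees with $G$ on $O_t\cap\dots\cap O_\tau$.
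- **(C3)** $G+P_j$ is convex. Moreover, $G$ is $4\sqrt K$-Lipschitz in $z$ and $B$-Lipschitz in each $x_i$.
- **(C4)** If $w\in Q$ and $G(w)>0$, there is a feasible direction $e$ for $Q$ at $w$ with $G'(w;e)\le-1/2$. It involves only $z,x_1,\dots,x_j$, and each of these $j+1$ components has Euclidean norm at most $2$.

Directional derivatives exist by (C3). Property (C2) says that secrets are revealed one at a time. Property (C4) excludes stationary points in $Q$ above level zero.

**Lemma 5.2.** *There is a $(0,3,2/5)$-chain with $K$ secrets.*

*Proof.* Attach $u_k$ to $z_k$. Put $c_k=\frac12-\frac k{20K}$ and

$$S(z)=\max\Big\{0,\ \max_{k\le K}\big(c_k-\sqrt K\langle u_k,z_k\rangle\big)\Big\},\qquad G=\max\{S(z),2|z|-3\}-P_0 .$$

Property (C3) is immediate. Since $S\le\frac12+|z|$, we have:

- $G=S$ when $|z|<3/2$;
- $S\le G\le3$ when $|z|\le2$;
- $1\le G\le3$ when $|z|>2$, and $G=1$ when $|z|>4$.

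On $O_K\cap\{|z|\le2\}$ we have $S\ge\frac9{20}-\frac1{40}>\frac25$. This proves (C1).

For (C2), define $G^{(t)}$ by restricting the inner maximum to $k\le t$. If $|z|>4$, both functions equal $1$. At the other points of $O_t\cap\dots\cap O_K$, the $t$-th affine piece dominates all later ones, since $c_t-c_k\ge1/(20K)$ for $k>t$.

For (C4), let $e$ have blocks $u_k/\sqrt K-z_k$. If $S(z)>0$, every active piece has $\sqrt K\langle u_k,z_k\rangle<1/2$. Its derivative along $e$ is $\sqrt K\langle u_k,z_k\rangle-1<-1/2$. ∎

The next lemma joins two chains that use the *same* variables. One new block switches from the first to the second.

**Lemma 5.3.** *Put $R=R_j$. Let $G_0$ be a $(j-1,U_0,R/5)$-chain. Let $G_1$ be either a $(j-1,U_1,\eta_1)$-chain with different secrets, or the zero function. In the latter case set $U_1=0$ and $\eta_1=2R/5$. Suppose that $U_0+U_1\le8mR$.*

*Then there is a $(j,\,U_0+U_1+4R,\,\eta_1)$-chain $G$. Its secrets are, in order, those of $G_0$, one new secret $u$ attached to $x_j$, and those of $G_1$. Moreover $G\ge R(\frac12-y)_+$, where $y$ is the function associated with $u$.*

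*Proof.* Put $b=\frac1{20}+\frac1{100m}$ and $\sigma(y)=100m\,(y-\frac1{20})_+^2$. Then

$$b\le0.06,\qquad\sigma(b)\le0.01,\qquad\sigma'(b)=2,\qquad\sigma(\tfrac12)>8m+1.$$

Define $G=\max\{\Gamma_1,\Gamma_2,\Gamma_3\}$, where

$$\begin{aligned}\Gamma_1&=G_0+U_1+R(1-\sigma(y)),\\ \Gamma_2&=R(b-y)+U_1+R(1-\sigma(y)),\\ \Gamma_3&=G_1+R(\tfrac12-y)_+ .\end{aligned}$$

We record three comparisons.

- (a) If $y\le b$, then $\Gamma_2-\Gamma_3\ge R(b+\frac12-\sigma(b))>0$.
- (b) If $y\ge\frac12$, then $\Gamma_1,\Gamma_2\le U_0+U_1+R-R\sigma(\frac12)<0\le\Gamma_3$.
- (c) If $|y|<\frac1{20}$ and $G_0\ge R/5$, then $\Gamma_1>\Gamma_2$, because $b-y<0.11$.

*Proof of (C1).* The upper bound follows from $|y|\le2$. Also $G\ge\Gamma_3\ge G_1\ge0$, which gives the bound on the last safe set when $G_1$ is a chain. When $G_1=0$, the last secret is $u$, and $\Gamma_3\ge9R/20$ on its safe set.

*Proof of (C2).* Suppose first that $t$ indexes a secret of $G_0$. The intersection in (C2) is then contained in the last safe set of $G_0$ and in the safe set of $u$. By (a) and (c), on that intersection

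$$G=G_0+U_1+R=G_0^{(t)}+U_1+R.$$

If $t$ indexes $u$, then $G=\max\{\Gamma_1,\Gamma_2\}$ on the intersection, by (a). This does not involve $G_1$. If $t$ indexes a secret of $G_1$, substitute the corresponding function from (C2) for $G_1$ in $\Gamma_3$.

*Proof of (C3).* Expanding the positive part writes $G$ as a maximum of four functions $G_*+Rf(y)$, with $G_*\in\{0,G_0,G_1\}$. On $[-2,2]$, both $f$ and $f'$ are $Cm$-Lipschitz. Hence $v\mapsto f(\chi(v)\langle u,v\rangle)$ and its gradient are $Cm$-Lipschitz, and this function is constant outside the ball of radius $2$.

Choose $C_0$ at least as large as this absolute constant. Adding $BH(v)$ then gives a $C^{1,1}$ function whose Hessian is positive semidefinite almost everywhere, so the sum is convex. Each $G_*+P_{j-1}$ is convex as well. Thus $G+P_j$ is a maximum of convex functions. The Lipschitz bounds pass to the maximum.

*Proof of (C4).* Let $w\in Q$ with $G(w)>0$. Let $e^*$ have $x_j$-component $u-x_j/R$ and no other component. This direction is feasible, and the derivative of $Ry$ along it is $1-y$.

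**Case 1: $y<b$.** By (a), $\Gamma_3$ is inactive. Let $e_0$ be the direction given by (C4) for $G_0$ if $G_0(w)>0$, and zero otherwise. Take $e=e^*+e_0$. Then $\Gamma_2'(w;e)\le-(1-y)\le-1/2$. If $\Gamma_1$ is active, then $G_0(w)\ge R(b-y)>0$. Since $\sigma$ is nondecreasing, $\Gamma_1'(w;e)\le G_0'(w;e_0)\le-1/2$.

**Case 2: $b\le y<1/2$.** Take $e=e^*$. Since $\sigma'(y)\ge2$, all three derivatives are at most $-(1-y)\le-1/2$.

**Case 3: $y\ge1/2$.** By (b), only $\Gamma_3$ is active, and $G_1(w)=G(w)>0$. So $G_1$ is a chain, and we take its direction, which leaves $y$ unchanged. ∎

**Proposition 5.4.** *There is a $(2m,\,11m2^m,\,\frac252^m)$-chain $G$ with $T$ secrets and the following properties.*

*(i) Every point within distance $2^m/4$ of $\{w\in Q:G(w)=0\}$ lies outside $O_T$.*

*(ii) The function $\varphi_0=G+P_{2m}$ is convex and $L_0$-Lipschitz, where $L_0=C_2(m^{3/2}+\sqrt K)$ and $C_2\ge1$ is absolute. On a neighborhood of $Q$,*

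$$G(w)=\varphi_0(w)-B\sum_{j=1}^{2m}\|x_j\|^2/R_j .$$

*Proof.* We construct a $(2i,\,(8i+3)2^i,\,\frac252^i)$-chain with $2^i(K+2)-2$ secrets, for $i=0,\dots,m$. Lemma 5.2 is the case $i=0$.

For the step from $i<m$, put $R=2^{i+1}$, so that $\frac252^i=R/5$. Apply Lemma 5.3 to two independent copies of the current chain, using the block $x_{2i+1}$. The result is a $(2i+1,(8i+7)R,R/5)$-chain. Apply the lemma again to this chain and the zero function, using $x_{2i+2}$. The result is a $(2i+2,(8i+11)R,2R/5)$-chain. In both applications $U_0+U_1\le8mR$. The number of secrets doubles and then increases by two, as required.

At a zero of $G$ in $Q$, the last application gives $\langle u_T,x_{2m}\rangle\ge2^m/2$, while $\|x_{2m}\|\le2^m$. Within distance $2^m/4$ of such a point, the cutoff equals $1$ and $y\ge1/4$. This proves (i). Part (ii) follows from (C3) and the definition of $P_{2m}$. ∎

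### 5.2 Complexity analysis

We now place $G$ in an arbitrary stable class. Let $n_0=2md$. Denote the scalar coordinates of $x$ by $x^1,\dots,x^{n_0}$, and let $R^i$ be the radius of the block that contains $x^i$. Suppose that $r,\nu>0$ satisfy

$$\nu L_0\le1,\qquad\alpha:=\nu n_0B\le2^{-14}\omega(r).\tag{5.2}$$

Take $\kappa$ from Lemma 4.2, and put $\kappa_i=R^i\kappa(\cdot/R^i)\in\mathcal C$. Introduce auxiliary variables $\zeta\in\mathbb R^{n_0}$, with mean $\bar\zeta$. Define

$$\Psi(x,\zeta)=\frac1{n_0}\sum_i\kappa_i(x^i)\quad\text{if (E) holds},\qquad\Psi(x,\zeta)=\max_i\{\kappa_i(x^i)+\zeta^i-\bar\zeta\}\quad\text{otherwise}.$$

In both cases $\Psi\in\mathcal C$ is 6-Lipschitz, vanishes at $0$, and is at least $\frac1{n_0}\sum_i\kappa_i(x^i)$. Each of its subgradients has the form

$$\big((\lambda_ik_i)_i,\ (\lambda_i-1/n_0)_i\big),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad k_i\in\partial\kappa_i(x^i).\tag{5.3}$$

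The hard objective, before normalization, is

$$\Phi(w,\zeta)=\nu r\,\varphi_0(w/r)+\Psi(x,\zeta)+7\operatorname{dist}(w,rQ).\tag{5.4}$$

Only the first term depends on the secrets.

**Lemma 5.5.** *The function $\Phi$ belongs to $\mathcal C$, is 14-Lipschitz, and satisfies $\Phi\ge0$ and $\Phi(0)\le11\nu rm2^m$. If $\operatorname{dist}(0,\partial\Phi(w,\zeta))\le\nu/(42\sqrt m)$, then $w\in rQ$ and $G(w/r)=0$.*

*Proof.* The first and last terms of (5.4) are convex, so (S3) gives $\Phi\in\mathcal C$. The Lipschitz constants of the three terms are at most $1$, $6$ and $7$.

By Proposition 5.4 (ii) and the choice of $\alpha$, on a neighborhood of $rQ$ we have

$$\nu r\,\varphi_0(w/r)+\frac1{n_0}\sum_i\kappa_i(x^i)=\nu r\,G(w/r).\tag{5.5}$$

The left side is globally 6-Lipschitz. Comparing $w$ with its projection on $rQ$ therefore gives $\Phi\ge0$. Also $\Phi(0)=\nu rG(0)\le11\nu rm2^m$.

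Let $v=(v_w,v_\zeta)\in\partial\Phi(w,\zeta)$. By (5.3),

$$v_w=\nu g+\big((\lambda_ik_i)_i,0\big)+7\mathsf n,\qquad v_\zeta=(\lambda_i-1/n_0)_i,$$

where $g\in\partial\varphi_0(w/r)$ and $\mathsf n$ is a subgradient of the distance function.

**Case 1: $w\notin rQ$.** Then $\|\mathsf n\|=1$, so $\|v\|\ge7-5-1=1\ge\nu$.

**Case 2: $w\in rQ$ and $G(w/r)>0$.** Take $e$ from (C4), so that $\|e\|\le2\sqrt{3m}$. Feasibility gives $\langle\mathsf n,e\rangle\le0$. Each $\kappa_i$ is smooth near $x^i$. Writing $e^i$ for the coordinates of the $x$-part of $e$, we get from (5.5)

$$\nu\langle g,e\rangle+\frac1{n_0}\sum_ik_ie^i\le\nu G'(w/r;e)\le-\frac\nu2 .$$

Since $|k_i|\le5$, it follows that $\langle v_w,e\rangle\le-\nu/2+5\|v_\zeta\|\|e\|$. Hence $\nu/2\le6\|v\|\|e\|$, and $\|v\|>\nu/(42\sqrt m)$. ∎

Put $F=\Phi(\cdot/14)$, which lies in $\mathcal C_1$ by (S1). From now on, we identify each safe set with its preimage under $(w,\zeta)\mapsto w/(14r)$.

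**Lemma 5.6.** *An algorithm that makes at most $T-1$ calls to the exact oracle of $F$ returns a point of $O_T$ with probability at least $9/10$. The probability is over the secrets and the algorithm's randomness.*

*Proof.* Fix the algorithm's random seed. We may assume that it queries $W_1,\dots,W_{T-1}$ and returns $W_T$. Let $F^{(t)}$ be obtained from $F$ by replacing $G$ with $G^{(t)}$.

Consider an auxiliary run in which the $t$-th query is answered using $F^{(t)}$, and call its points $\widetilde W_t$. Then $\widetilde W_t$ depends only on $u_1,\dots,u_{t-1}$. By (5.1) and a union bound, with probability at least $9/10$ we have $\widetilde W_t\in O_s$ for all $t\le s\le T$.

On this event, $F=F^{(t)}$ near $\widetilde W_t$, by (C2) and because safe sets are open. By induction the two runs coincide. In particular $W_T\in O_T$. ∎

We can now state the lower bound.

**Theorem 5.7.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal C$ be stable, let $\varepsilon,r\in(0,1/2]$, and put $\ell=\log_2(1/(\varepsilon r))$. Suppose that*

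$$\omega(r)\ge C_1\,\varepsilon\,\ell^{7/2}.\tag{5.6}$$

*(i) For some $n\le C\varepsilon^{-6}$,*

$$N(n,\varepsilon)\ge\frac c{\varepsilon^3\,r\,\ell^{5/2}} .$$

*(ii) For each $q\in(1,2]$ and some $n\le C\ell^2$,*

$$N_q(n,\varepsilon)\ge\frac c{\varepsilon\,r\,\ell^{3/2}}\,(C\varepsilon\ell^2)^{-\frac q{q-1}} .$$

*Proof.* Put $\nu=600\varepsilon\sqrt\ell$. Since $\omega\le1$, (5.6) gives $\nu\ell^3\le600/C_1$, which we may take as small as we wish. Let $m$ be the largest integer with $11\nu r\ell\,2^m\le1$. Then

$$1\le m\le\ell,\qquad2^mr>\frac1{22\nu\ell}\ge1.\tag{5.7}$$

Take $K=\lfloor(2C_2\nu)^{-2}\rfloor\ge1$ for (i), and $K=1$ for (ii). In both cases $\nu L_0\le1$ and $\log T=O(\ell)$. Hence $d=O(\ell)$, $n_0=O(\ell^2)$ and $\nu n_0B=O(\varepsilon\ell^{7/2})$, with constants independent of $C_1$. Thus (5.2) holds when $C_1$ is large. The dimension is $2n_0+KD=O(\ell^2+K^3\ell)$, which satisfies the stated bounds.

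By Lemma 5.5, $F$ is an instance for every value of the secrets. Since $14\varepsilon\le\nu/(42\sqrt m)$, each $\varepsilon$-stationary point of $F$ corresponds to a zero of $G$ in $Q$. By (5.7), $\varepsilon/(14r)\le2^m/4$. Proposition 5.4 (i) now shows that $O_T$ contains no $\varepsilon$-near-stationary point of $F$.

(i) By Lemma 5.6, an algorithm with at most $T-1$ calls succeeds with probability at most $1/10$ on some instance. Therefore

$$N(n,\varepsilon)\ge T\ge2^mK\ge c/(\nu^3r\ell).$$

(ii) Let $F_0$ be the part of $F$ that comes from the last two terms of (5.4). It is $13/14$-Lipschitz and does not depend on the secrets. The difference $F-F_0$ is $\mu/14$-Lipschitz, where $\mu=\nu L_0\le C\varepsilon\ell^2$.

Let $g_0(W)$ be the element of least norm in $\partial F_0(W)$, and let $g_1(W)$ be its projection on $\partial F(W)$. Both maps are Borel. The sum rule gives $\|g_1-g_0\|\le\mu/14$. Let $\xi$ be Bernoulli with mean $\pi=\mu^{q/(q-1)}\le1$, and set

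$$g(W,\xi)=g_0(W)+\frac\xi\pi\big(g_1(W)-g_0(W)\big).$$

Its mean is $g_1(W)\in\partial F(W)$, and

$$(\mathbb E\|g\|^q)^{1/q}\le\tfrac{13}{14}+\tfrac1{14}\mu\,\pi^{1/q-1}=1.$$

So Assumption 2.5 holds.

This oracle can be simulated by drawing $\xi$ and calling the exact oracle only when $\xi=1$. Suppose an algorithm makes at most $T/(10\pi)$ stochastic calls. By Markov's inequality, the simulation needs $T$ or more exact calls with probability at most $1/10$. Stop it if it attempts a $T$-th call. By Lemma 5.6, the algorithm succeeds with probability at most $1/5$ on some instance. Hence $N_q(n,\varepsilon)\ge T/(10\pi)\ge2^m/(10\pi)$, and (5.7) concludes the proof. ∎

**Remark 5.8.** Part (i) holds for every oracle whose answer depends only on the restriction of $F$ to arbitrarily small neighborhoods of the query. By (5.7), both parts remain true if the output need only lie within distance $1$ of an $\varepsilon$-stationary point.

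## 6 Characterization of tractable classes

### 6.1 Main theorems

**Theorem 6.1.** *For a stable class $\mathcal C$, the following are equivalent.*

*(a) $N(n,\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

*(b) Every member of $\mathcal C$ is paraconvex.*

*(c) There are $\rho>0$ and $p\in(1,2]$ such that every member of $\mathcal C_1$ is $(\rho,p)$-paraconvex.*

*(d) With any oracle of order $2$, the stochastic subgradient method with a suitable constant step size returns an $\varepsilon$-near-stationary point with probability at least $2/3$, after a number of steps that is polynomial in $1/\varepsilon$ and independent of $n$.*

**Theorem 6.2.** *Let $\mathcal C$ be a stable class with a nonconvex member, and put $p=p(\mathcal C)$. For every $q\in(1,2]$,*

$$\mathsf e(\mathcal C)=\frac p{p-1}+2,\qquad\mathsf e_q(\mathcal C)=\frac p{p-1}+\frac q{q-1},$$

*where both are infinite if $p=1$. For $p>1$, Algorithm 1 attains these exponents.*

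*Proof of Theorems 6.1 and 6.2.* If all members are convex, (b) and (c) are trivial, and (d) and (a) follow from Theorem 3.2. Assume that some member is nonconvex, and let $\beta$ be as in (4.2). By Proposition 4.3, $p(\mathcal C)=1+\beta$.

Choose $r_k\downarrow0$ with $\omega(r_k)=r_k^{\beta+o(1)}$. Fix $\beta'>\beta$, and put $\varepsilon_k=r_k^{\beta'}$. Then (5.6) holds for all large $k$. Theorem 5.7 gives dimensions $n_k\le C\varepsilon_k^{-6}$ and $n_k'$ such that

$$N(n_k,\varepsilon_k)\ge\varepsilon_k^{-3-1/\beta'+o(1)},\qquad N_q(n'_k,\varepsilon_k)\ge\varepsilon_k^{-1-1/\beta'-\frac q{q-1}+o(1)}.\tag{6.1}$$

If (b) fails, then $\beta=0$, and $\beta'$ can be arbitrarily small. The first bound in (6.1) then contradicts every polynomial bound in $n$ and $1/\varepsilon$. Thus (a) implies (b).

If (b) holds, Proposition 4.3 (ii) gives $\beta>0$, because the infimum defining $p(\mathcal C)$ is attained. Part (i) of that proposition gives (c). Theorem 3.2 shows that (c) implies (d), and (d) implies (a) since $N\le N_2$.

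For Theorem 6.2, let $\beta'\downarrow\beta$ in (6.1), and note that $1+1/\beta=p/(p-1)$. This gives the lower bounds. When $\beta>0$, the upper bounds follow from Proposition 4.3 (i) and Theorem 3.2, applied with exponents increasing to $1+\beta$. ∎

### 6.2 Some examples

**Classes generated by one loss.** For a Lipschitz function $\phi$, let $\mathcal C(\phi)$ be the smallest class that contains $\phi$ and satisfies (S1)–(S3) and (E). The Lipschitz $(\rho,p)$-paraconvex functions have these closure properties, so $p(\mathcal C(\phi))=p(\phi)$. Thus *the problems generated by a loss have polynomial complexity if and only if the loss is paraconvex.* The same holds with (M) in place of (E).

**Heavy-tailed noise.** For $p\in(1,2]$, let $\phi(t)=(1-|t|^p)_+$. Up to a factor of two and a convex term, this is the phase retrieval loss $\big||t|^p-1\big|$ considered in [1]. It is the maximum of zero and a function with $(p-1)$-Hölder derivative, and $\Delta_\phi(0,r)=r^p$ for $r\le1$. Hence $p(\phi)=p$.

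With bounded $p$-th moments, the complexity exponent is $2p/(p-1)$. This is the exponent obtained in [1, Section 3]. By Theorem 6.2, it cannot be improved on *any* stable class with a nonconvex member and paraconvexity exponent $p$.

**Smooth losses.** Every stable class with a nonconvex member has $\mathsf e(\mathcal C)\ge4$. Equality holds for $\mathcal C(\cos)$. So the exponent that [15] establishes for all weakly convex functions is already forced by one analytic function.

**A loss just outside paraconvexity.** Let $\phi$ be a Lipschitz $C^1$ function equal to $-|t|/\log(1/|t|)$ near $0$. For $\mathcal C(\phi)$, the modulus is at least a constant multiple of $1/\log(1/r)$ for small $r$. Take $r=\exp(-a\varepsilon^{-2/9})$, with $a>0$ sufficiently small. Then (5.6) holds for small $\varepsilon$. Theorem 5.7 shows that $\exp(\Omega(\varepsilon^{-2/9}))$ exact calls are needed in dimension $O(\varepsilon^{-6})$.

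**Remark 6.3.** Neither (S2) nor (S3) can be removed from Theorem 6.1.

(i) The Lipschitz functions $F$ for which $F-\frac12\|\cdot\|^2$ is concave satisfy (S1), (S2) and (E). They include $-|t|$, which is not paraconvex. Yet $F(x-v)\le F(x)-\frac12\|v\|^2$ for every $v\in\partial F(x)$, so $O(\varepsilon^{-2})$ exact calls suffice.

(ii) Put $r_k=2^{-2^k}$ and $\Theta(s)=\sum_{k\ge1}\min\{s^2/r_k,r_k\}$. Consider the Lipschitz functions satisfying

$$F(y)\ge F(x)+\langle v,y-x\rangle-\Theta(\|y-x\|)\qquad\text{for all }x,y\text{ and }v\in\partial F(x).$$

This class satisfies (S1), (S3) and (E). For every $k$ we have $\Theta(s)\le2s^2/r_k+2r_k^2$. Let $k$ be the first index with $r_k\le\theta^2\varepsilon^2/4$. Then (3.1) holds with $r=\theta\varepsilon r_k/2\ge c\varepsilon^5$, so Lemma 3.1 gives polynomial complexity.

Now let $h(t)=\max\{-t^2,2|t|-3\}$. A tangent line to $h$ exceeds $h$ by at most $\min\{s^2,4\}$ at distance $s$. Hence the class contains each $h_k=\frac14r_kh(\cdot/r_k)$, and also $F=\sum_k10^{-k}h_k$. As in Case 1 of Proposition 4.3,

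$$\Delta_F(0,r_k)\ge10^{-k}r_k\big(\tfrac14-\tfrac1{18}\big)=r_k^{1+o(1)}.$$

So $F$ is not paraconvex.

## 7 Conclusion

Among stable classes, paraconvexity is necessary and sufficient for finding near-stationary points with polynomially many oracle calls. The paraconvexity exponent determines the complexity exponent, and the subgradient method attains it, with truncation when the noise is heavy-tailed.

Two questions remain. Theorem 5.7 loses logarithmic factors, and we do not know whether this is necessary for some classes. Our model also hides the convex term inside the oracle. When that term is known and can be handled by a proximal mapping, the boundary of tractability may be different.
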